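# A short proof of the asymptotic representations for density and hazard estimators in censored regression models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the heteroscedastic model $Y=m(X)+\sigma(X)\varepsilon$ with a right censored response, Van Keilegom and Veraverbeke gave a uniform i.i.d. representation for a kernel estimator of the conditional density. We give a short, self-contained proof under their smoothness and bandwidth assumptions. Its only probabilistic tool is Bernstein's inequality, applied along repeated halvings of the sample.

The original statement neglects the endpoints of the support of $X$, and an example shows that it needs two corrections. The bias has an additional term of the order of the squared bandwidth, and the representation must be recentred when the kernel window reaches an endpoint. We prove the corrected statement on the entire support, with the original order of the remainder. The representation of the hazard estimator follows, as does the local weak convergence of both estimators at interior covariate values.

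KEY WORDS: Asymptotic representation; Bernstein's inequality; Boundary effect; Hazard rate; Residuals; Right censoring; Stability.

## 1 Introduction

Consider a response $Y$, observed under random right censoring, and a fully observed real covariate $X$. They are linked by the model

$$Y=m(X)+\sigma(X)\varepsilon, \tag{1.1}$$

in which $m$ and $\sigma$ are unknown smooth functions and $\varepsilon$ is independent of $X$. Van Keilegom and Veraverbeke (2000, 2002) estimate the conditional density and hazard of $Y$ by smoothing the Kaplan–Meier estimator of the standardized residuals with a bandwidth $a_n$. Their main theorem writes the error of the density estimator as a sum of independent terms, a bias, and a remainder that is uniformly $o_P((na_n)^{-1/2})+o_P(a_n^2)$. All our comparisons refer to the 2000 version, which we call VV.

The difficulty is that the residuals depend on each other through the estimators of $m$ and $\sigma$, while smoothing magnifies errors by $a_n^{-1}$. VV handle this with a bracketing central limit theorem over Hölder classes, seven further propositions, and a series of results from Van Keilegom and Akritas (1999). We use none of these results. Two observations replace them.

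First, replacing a block of $k$ observations by their population law changes the estimators of $m$ and $\sigma$ by an amount of order $k^{1/2}$, up to a factor free of $k$. A centred sum over that block also grows like $k^{1/2}$. Making the estimators independent of a block therefore costs an amount proportional to its size. If the sample is halved repeatedly, each generation of blocks has the same small cost, and there are only $O(\log n)$ generations. This works for all bandwidths that VV allow.

Second, the Kaplan–Meier measure is a reweighted empirical measure, and the kernel is nonnegative. A uniform expansion of the weights thus passes through the smoothing without any factor $a_n^{-1}$.

The statement in VV needs two corrections, both caused by the endpoints of the support of $X$. Remark 3.5 describes them, and an example shows that the statement is false without them.

The halving decomposition comes from the theory of stable learning algorithms. It is due to Bousquet, Klochkov and Zhivotovskiy (2020), who built on Feldman and Vondrák (2019). Their inequality involves worst-case differences, which are too large here, so we keep the decomposition and bound its terms through their variances. Chen, Syrgkanis and Austern (2022) also use stability in place of entropy conditions, for semiparametric moment estimators. Samb (2011) obtains pointwise results for a residual density estimator without censoring, after trimming the boundary. For data without covariates, the comparison of a Kaplan–Meier density estimator with a weighted kernel estimator goes back at least to Mielniczuk (1986) and Diehl and Stute (1988). Our linearization of the cumulative hazard follows the classical pattern of Breslow and Crowley (1974) and Lo and Singh (1986). The linear expansions of the estimators of $m$ and $\sigma$ are due to Van Keilegom and Akritas (1999), and we reprove them in a form valid up to the boundary.

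Section 2 fixes the notation and assumptions. The theorems are stated in Section 3 and proved in Section 4 from four propositions, which are established in the Appendix.

## 2 Definitions and assumptions

The data are $n$ independent copies $(X_i,Z_i,\Delta_i)$ of $(X,Z,\Delta)$. Here $Z=\min(Y,C)$, $\Delta=I(Y\le C)$, and $C$ is independent of $Y$ given $X$. We write $P$ for the law of $(X,Z,\Delta)$, $P_n$ for the empirical law, and $Qg=\int g\,dQ$. If $g$ depends on the sample, the sample is held fixed in $Pg$.

Let $F(\cdot|x)$ and $H(\cdot|x)$ be the conditional distribution functions of $Y$ and $Z$, and let $H_1(y|x)=P(Z\le y,\Delta=1|x)$. Put $E=(Z-m(X))/\sigma(X)$. The distribution functions of $\varepsilon$, $(C-m(X))/\sigma(X)$ and $E$ are $F_e$, $G_e$ and $H_e$, and $H_{e1}(t)=P(E\le t,\Delta=1)$. The conditional versions of the last two are $H_e(\cdot|x)$ and $H_{e1}(\cdot|x)$. Lower case letters denote densities.

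For a score function $J$, location and scale are defined by

$$m(x)=\int_0^1F^{-1}(s|x)J(s)\,ds,\qquad \sigma^2(x)=\int_0^1F^{-1}(s|x)^2J(s)\,ds-m^2(x). \tag{2.1}$$

Given kernels $K_1$ and $K_2$, put

$$\omega_x(u)=K_1\Big(\frac{x-u}{a_n}\Big)\Big/\,\mathbb E K_1\Big(\frac{x-X}{a_n}\Big).$$

The estimators $\hat m(x)$ and $\hat\sigma(x)$ are the functionals (2.1) of the Beran (1981) estimator

$$\tilde F(y|x)=1-\prod_{Z_i\le y,\,\Delta_i=1}\Big\{1-\frac{\omega_x(X_i)}{\sum_jI(Z_j\ge Z_i)\omega_x(X_j)}\Big\}.$$

Let $\hat E_i=(Z_i-\hat m(X_i))/\hat\sigma(X_i)$. From the pairs $(\hat E_i,\Delta_i)$ form the empirical versions $\hat H_e,\hat H_{e1}$ of $H_e,H_{e1}$, and the Kaplan–Meier estimator $\hat F_e$. The estimators of VV are

$$\hat F(y|x)=\hat F_e\Big(\frac{y-\hat m(x)}{\hat\sigma(x)}\Big),\qquad \hat f(y|x)=a_n^{-1}\int K_2\Big(\frac{y-t}{a_n}\Big)d\hat F(t|x),\qquad \hat\lambda(y|x)=\frac{\hat f(y|x)}{1-\hat F(y|x)}.$$

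The last one estimates $\lambda(y|x)=f(y|x)/(1-F(y|x))$. As in VV, define

$$\begin{aligned}
\xi(z,\delta,y|x)&=(1-F(y|x))\Big\{-\int_{-\infty}^{y\wedge z}\frac{dH_1(s|x)}{(1-H(s|x))^2}+\frac{I(z\le y,\delta=1)}{1-H(z|x)}\Big\},\\
\eta(z,\delta|x)&=\sigma^{-1}(x)\int\xi(z,\delta,v|x)J(F(v|x))\,dv,\\
\zeta(z,\delta|x)&=\sigma^{-1}(x)\int\xi(z,\delta,v|x)J(F(v|x))\frac{v-m(x)}{\sigma(x)}\,dv,\\
\gamma_1(t|x)&=\int_{-\infty}^t\frac{h_e(s|x)}{(1-H_e(s))^2}\,dH_{e1}(s)+\int_{-\infty}^t\frac{dh_{e1}(s|x)}{1-H_e(s)},\\
\gamma_2(t|x)&=\int_{-\infty}^t\frac{sh_e(s|x)}{(1-H_e(s))^2}\,dH_{e1}(s)+\int_{-\infty}^t\frac{d(sh_{e1}(s|x))}{1-H_e(s)},\\
\varphi(x,z,\delta,t)&=-(1-F_e(t))\{\eta(z,\delta|x)\gamma_1(t|x)+\zeta(z,\delta|x)\gamma_2(t|x)\}.
\end{aligned}$$

The function $\xi_e(z,\delta,y)$ is defined like $\xi$, with $F_e,H_e,H_{e1}$ in place of $F(\cdot|x),H(\cdot|x),H_1(\cdot|x)$. Integrals from $-\infty$ are improper where necessary.

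Fix $T$ below the upper endpoint of $H_e$, and numbers $T_x$ with $\inf_x(1-H(T_x|x))>0$. The assumptions are those of VV.

**(A1)** (i) $na_n^5/\log a_n^{-1}=O(1)$, and $na_n^{3+2\delta}/\log a_n^{-1}\to\infty$ for some $\delta>0$.
(ii) The support of $X$ is a bounded interval $R_X=[x_0,x_1]$ with $x_0<x_1$.
(iii) Each $K_i$ is a twice continuously differentiable probability density with mean zero and support $[-L_i,L_i]$.

**(A2)** (i) $J$ vanishes outside some $[s_0,s_1]\subset[0,1]$ with $s_1\le\inf_xF(T_x|x)$ and $\inf_x\inf_{s_0\le s\le s_1}f(F^{-1}(s|x)|x)>0$.
(ii) $J$ is a twice continuously differentiable probability density on $[0,1]$.

**(A3)** (i) On $R_X$, the distribution function $F_X$ has three continuous derivatives and $\inf f_X>0$.
(ii) $m$ and $\sigma$ have two continuous derivatives and $\inf\sigma>0$.
(iii) $\mathbb E|E|^5<\infty$.

**(A4)** $\eta$ and $\zeta$ have two continuous derivatives in $x$, bounded uniformly in $x\in R_X$, $z<T_x$ and $\delta$.

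**(A5)** All partial derivatives in $(x,y)$ of orders one to four of $H(y|x)$, $H_1(y|x)$, $H_e(y|x)$ and $H_{e1}(y|x)$ are continuous, and remain bounded when multiplied by $y^2$.

Throughout, $e=(y-m(x))/\sigma(x)$, $\mu_2^{K_i}=\int u^2K_i(u)\,du$, and

$$\Omega=\{(x,y);\,x\in R_X,\ e\le T\},\qquad R_n=[x_0+L_1a_n,\,x_1-L_1a_n],\qquad \Omega_n=\{(x,y)\in\Omega;\,x\in R_n\}.$$

To describe the bias, let $V$ have density $K_1$ and set

$$\kappa_0=\int_0^{L_1}\mathbb E(V|V\le s)\,ds<0,\qquad \kappa_1=\int_0^{L_1}\mathbb E(V|V\ge -s)\,ds>0.$$

Let $\beta=\beta_I+\beta_B$, where the interior and boundary parts are

$$\begin{aligned}
\beta_I(t)&=\frac12\mu_2^{K_1}\int_{R_X}\frac{\partial^2}{\partial u^2}\big[\mathbb E(\varphi(s,Z,\Delta,t)|X=u)f_X(u)\big]\Big|_{u=s}\,ds,\\
\beta_B(t)&=-(1-F_e(t))\sum_{j=0}^1\kappa_j\frac{f_X(x_j)}{\sigma(x_j)}\{m'(x_j)\gamma_1(t|x_j)+\sigma'(x_j)\gamma_2(t|x_j)\}.
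\end{aligned}$$

Finally, put $\bar H(y|x)=\mathbb E[\omega_x(X)H(y|X)]$ and $\bar H_1(y|x)=\mathbb E[\omega_x(X)H_1(y|X)]$. The nonrandom counterparts $\bar m(x),\bar\sigma(x)$ of $\hat m(x),\hat\sigma(x)$ are the functionals (2.1) of

$$y\mapsto1-\exp\Big\{-\int_{-\infty}^y\frac{d\bar H_1(s|x)}{1-\bar H(s|x)}\Big\}.$$

## 3 Main results

**Theorem 3.1** *Let (A1)–(A5) hold, and put*

$$\begin{aligned}
g_{x,y}(z,\delta)&=f_X^{-1}(x)\sigma^{-1}(x)\{\eta(z,\delta|x)f_e'(e)+\zeta(z,\delta|x)[ef_e'(e)+f_e(e)]\},\\
b_f(y|x)&=\sigma^{-1}(x)\beta'(e)+\tfrac12\mu_2^{K_2}f''(y|x).
\end{aligned}$$

*(i) With $\sup_{\Omega_n}|r_n|=o_P((na_n)^{-1/2})+o_P(a_n^2)$,*

$$\begin{aligned}
\hat f(y|x)-f(y|x)={}&(na_n)^{-1}\sum_{i=1}^n\int\xi_e\Big(E_i,\Delta_i,\frac{y-va_n-m(x)}{\sigma(x)}\Big)dK_2(v)\\
&+(na_n)^{-1}\sum_{i=1}^nK_1\Big(\frac{x-X_i}{a_n}\Big)g_{x,y}(Z_i,\Delta_i)+a_n^2b_f(y|x)+r_n(y|x).
\end{aligned}\tag{3.1}$$

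*(ii) With $\sup_{\Omega}|\bar r_n|=o_P((na_n)^{-1/2})+o_P(a_n^2)$,*

$$\begin{aligned}
\hat f(y|x)-\frac1{\bar\sigma(x)}f_e\Big(\frac{y-\bar m(x)}{\bar\sigma(x)}\Big)={}&(na_n)^{-1}\sum_{i=1}^n\int\xi_e\Big(E_i,\Delta_i,\frac{y-va_n-\bar m(x)}{\bar\sigma(x)}\Big)dK_2(v)\\
&+f_X(x)(P_n-P)[\omega_xg_{x,y}]+a_n^2b_f(y|x)+\bar r_n(y|x).
\end{aligned}\tag{3.2}$$

**Theorem 3.2** *Let (A1)–(A5) hold and let $na_n^5\to K\in[0,\infty)$. Fix $\tilde T>0$ and $(x,y)\in\Omega$ with $x_0<x<x_1$. Then $(na_n)^{1/2}(\hat f-f)(y+a_nt|x)$, $|t|\le\tilde T$, converges weakly to a Gaussian process with mean*

$$K^{1/2}\Big\{b_f(y|x)+\frac12\mu_2^{K_1}\frac{\partial^2}{\partial u^2}\big[\mathbb E(g_{x,y}(Z,\Delta)|X=u)f_X(u)\big]\Big|_{u=x}\Big\}$$

*and covariance*

$$f_X(x)\|K_1\|_2^2\operatorname{Var}(g_{x,y}(Z,\Delta)|X=x)+\frac{h_{e1}(e)}{\sigma(x)(1-G_e(e))^2}\int K_2(v)K_2(v+t-t')\,dv.$$

**Theorem 3.3** *Let (A1)–(A5) hold, and put*

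$$\begin{aligned}
k_{x,y}(z,\delta)&=\frac{g_{x,y}(z,\delta)}{1-F(y|x)}+\frac{f(y|x)f_e(e)\{\eta(z,\delta|x)+e\zeta(z,\delta|x)\}}{f_X(x)(1-F(y|x))^2},\\
b_\lambda(y|x)&=\frac{b_f(y|x)}{1-F(y|x)}+\frac{f(y|x)\beta(e)}{(1-F(y|x))^2}.
\end{aligned}$$

*Then (3.1) holds on $\Omega_n$ for $\hat\lambda(y|x)-\lambda(y|x)$, with the first sum divided by $1-F(y|x)$ and with $k_{x,y},b_\lambda$ in place of $g_{x,y},b_f$. With the same changes, (3.2) holds on $\Omega$ for $\hat\lambda(y|x)$ minus the hazard rate at $y$ of $\bar m(x)+\bar\sigma(x)\varepsilon$.*

**Theorem 3.4** *Under the conditions of Theorem 3.2, its conclusion holds for $(na_n)^{1/2}(\hat\lambda-\lambda)(y+a_nt|x)$, with $k_{x,y},b_\lambda,H_e$ in place of $g_{x,y},b_f,G_e$.*

**Remark 3.5** VV assert (3.1) on all of $\Omega$, and with $\beta_I$ in place of $\beta$. (We read their bias term as in their Proposition A.8. The constant $\mu_2^{K_1}$ of $\beta_I$ appears in their Propositions A.2 and A.3, and is misprinted as $\mu_2^{K_2}$ in their Theorem 3.1.)

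The term $\beta_B$ can indeed be dropped if $na_n^5\to0$, or if $m'$ and $\sigma'$ vanish at both endpoints. In general it cannot be dropped, and (3.1) fails at an endpoint. The example at the end of Section 4 proves both claims.

## 4 Proofs

Write

$$a=a_n,\qquad \ell=\log n,\qquad \rho=(\ell/(na))^{1/2},\qquad \theta=\rho/a+a^{1/2},\qquad \langle t\rangle=1+|t|.$$

The sign $\lesssim$ means inequality up to a constant, $M$ is a large constant, and $n$ is large. By $o^*$ we mean a term that is $o_P((na)^{-1/2}+a^2)$ uniformly in its arguments. Assumption (A1) gives $\log a^{-1}\asymp\ell$ and

$$a^2\lesssim\rho\lesssim a^{1+\delta},\qquad \ell\theta\rho=\ell\{\rho^2/a+(\ell/n)^{1/2}\}=o((na)^{-1/2}). \tag{4.1}$$

For $A\subset\{1,\dots,n\}$ let $\mathbb G_Ag=\sum_{i\in A}\{g(X_i,Z_i,\Delta_i)-Pg\}$. For a fixed bounded $g$ and any $k>0$, Bernstein's inequality gives

$$|\mathbb G_Ag|\lesssim(|A|\,\ell\,Pg^2)^{1/2}+\ell\sup|g| \tag{4.2}$$

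outside an event of probability at most $2n^{-k}$. The constant depends only on $k$. So (4.2) holds simultaneously for polynomially many sums, with probability tending to one.

Such bounds extend to suprema over finitely many real parameters in $[-n^3,n^3]$, provided $g$ is Lipschitz in them with a constant polynomial in $n$. It suffices to use a grid whose mesh is a large negative power of $n$. When the parameter is the location $t$ of a kernel or of a smoothed indicator of $\{E\le t\}$, values $t<-n^3$ can be ignored. Indeed, $P(|E|>n^2)\lesssim n^{-2}$, so with probability tending to one all the summands vanish, and their means are $O(n^{-2})$.

Fix $T<T_1<T_2$ below the upper endpoint of $H_e$. Since $\varepsilon$ is independent of $(X,C)$, on $(-\infty,T_2]$ we have

$$1-F_e(t)=\exp\Big\{-\int_{-\infty}^t\frac{dH_{e1}}{1-H_e}\Big\},\qquad f_e=wh_{e1},\qquad w:=\frac{1-F_e}{1-H_e}=\frac1{1-G_e}. \tag{4.3}$$

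By (A5), $w$ and $w'$ are bounded there, and $f_e,f_e',f_e''$ are continuous and $O(\langle t\rangle^{-2})$. For $t\le T_1$ and $a/M\le h\le Ma$, put

$$U(t,h)=(P_n-P)\Big[\Delta\,w(E)K_2\Big(\frac{t-E}h\Big)\Big].$$

By (4.2), $U=O_P(a\rho)$ uniformly.

Finally, let $\psi_x=(\eta(\cdot|x),\zeta(\cdot|x))$ and

$$\hat d=\Big(\frac{\hat m-m}\sigma,\frac{\hat\sigma-\sigma}\sigma\Big),\qquad \bar d=\Big(\frac{\bar m-m}\sigma,\frac{\bar\sigma-\sigma}\sigma\Big).$$

For any $d=(d_1,d_2):R_X\to\mathbb R^2$ write $E^d=(E-d_1(X))/(1+d_2(X))$, so that $\hat E_i=E_i^{\hat d}$. We use the maximum norm on $\mathbb R^2$.

**Proof of Theorem 3.1.** For $(x,y)\in\Omega$ and small $d\in\mathbb R^2$, set

$$e^d=\frac{e-d_1}{1+d_2},\qquad h^d=\frac a{\sigma(x)(1+d_2)},\qquad f^*(d)=\frac{f_e(e^d)}{\sigma(x)(1+d_2)},\qquad U^*(d)=a^{-1}U(e^d,h^d).$$

Then $\hat\sigma(x)\hat f(y|x)$ is the left side of (A.15) at $(t,h)=(e^d,h^d)$ with $d=\hat d(x)$. Proposition A.2 gives $\sup|\hat d|=O_P(a)$. So, for this $d$, we have $|e^d-e|=O_P(a)\langle e\rangle$, and $e^d\le T_1$ throughout $\Omega$ with probability tending to one. The functions $f_e''$ and $\beta'$ are continuous and vanish at $-\infty$. Hence Proposition A.4 yields

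$$\hat f(y|x)=f^*(\hat d(x))+U^*(\hat d(x))+a^2b_f(y|x)+o^*\quad\text{on }\Omega. \tag{4.4}$$

Take $d^\circ=0$ for part (i) and $d^\circ=\bar d(x)$ for part (ii). In both cases $\hat d(x)-d^\circ=O_P(\rho)$ uniformly, by Proposition A.2.

*The term $f^*$.* Its second derivatives are uniformly bounded near zero, and $\nabla f^*(0)\cdot\psi_x=-f_X(x)g_{x,y}$. Therefore

$$f^*(\hat d(x))-f^*(d^\circ)=\nabla f^*(0)\cdot(\hat d(x)-d^\circ)+O_P(a\rho).$$

By (A.4) and (A.5), this equals $f_X(x)(P_n-P)[\omega_xg_{x,y}]+o^*$ in part (ii), and $f_X(x)P_n[\omega_xg_{x,y}]+o^*$ in part (i). On $R_n$ we have $\mathbb EK_1((x-X)/a)=af_X(x)(1+O(a^2))$. So the latter expression is the second sum in (3.1), up to $o^*$.

*The term $U^*$.* For constant $d$,

$$K_2\Big(\frac{e^d-E}{h^d}\Big)=K_2\Big(\frac{e-E^{\check d}}{h^0}\Big),\qquad \check d=-\frac d{1+d_2}.$$

By (A.11) and (A.12), changing $d$ by $O(\rho)$ changes this kernel by a bounded function with second moment $O(\rho^2/a)$. Also, $w(E)$ is bounded wherever the kernel is nonzero. Applying (4.2) uniformly in $e$, $h^0$ and the two values of $d$, we get

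$$U^*(\hat d(x))-U^*(d^\circ)=O_P(\rho^2/a)=o^*.$$

It remains to identify $U^*(d^\circ)$. Let $N_n(t)=P_nI(E\le t,\Delta=1)$ and $S_n(t)=P_nI(E\ge t)$. By (4.2) and monotonicity, $(N_n,S_n)$ is uniformly within $O_P((\ell/n)^{1/2})$ of $p_e=(H_{e1},1-H_e)$. In the notation of Proposition A.1,

$$\bar\xi(t):=n^{-1}\sum_{i=1}^n\xi_e(E_i,\Delta_i,t)=(1-F_e(t))\,D_{p_e}\{(N_n,S_n)-p_e\}(t).$$

The product rule gives $d\bar\xi=w\,d(N_n-H_{e1})+O_P((\ell/n)^{1/2})\,dt$, uniformly on $(-\infty,T_2]$. Integrating by parts, we find for $d=d^\circ$ that

$$a^{-1}\int\bar\xi(e^d-vh^d)\,dK_2(v)=a^{-1}\int K_2\Big(\frac{e^d-t}{h^d}\Big)d\bar\xi(t)=U^*(d)+o^*. \tag{4.5}$$

The left side is the first sum in (3.1), respectively (3.2). $\square$

**Proof of Theorem 3.2.** Apply (3.1) and (4.5) with a slightly larger $T$, and let $h=a/\sigma(x)$. Up to a uniformly $o_P(1)$ term, the process equals

$$U_n(t)+c_n(t)\cdot W_n+K^{1/2}b_f(y|x),$$

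where

$$U_n(t)=(n/a)^{1/2}U(e+th,h),\qquad W_n=(n/a)^{1/2}P_n\Big[K_1\Big(\frac{x-X}a\Big)\psi_x\Big].$$

Here $c_n(t)$ is the nonrandom vector of coefficients in $g_{x,y+at}=c_n(t)\cdot\psi_x$. It converges, uniformly in $t$, to the vector of coefficients of $g_{x,y}$.

Since $\mathbb E(\psi_x|X=x)=0$, Taylor's formula and a change of variable give

$$\begin{aligned}
\mathbb EW_n&\to\tfrac12K^{1/2}\mu_2^{K_1}\partial_u^2[\mathbb E(\psi_x|X=u)f_X(u)]|_{u=x},\\
\operatorname{Var}W_n&\to f_X(x)\|K_1\|_2^2\operatorname{Var}(\psi_x|X=x),\\
\operatorname{Cov}(U_n(t),U_n(t'))&\to\sigma^{-1}(x)w^2(e)h_{e1}(e)\int K_2(v)K_2(v+t-t')\,dv.
\end{aligned}$$

Moreover $\operatorname{Cov}(U_n(t),W_n)=O(a)$, because $P(|X-x|\le Ma,\ |E-e|\le Ma)=O(a^2)$. All summands are $O((na)^{-1/2})$, so Lindeberg's theorem gives the finite-dimensional limits.

As $K_2$ is Lipschitz with compact support, $\mathbb E(U_n(t)-U_n(t'))^2\lesssim(t-t')^2$. For continuous processes with tight marginals, this bound implies tightness in $C[-\tilde T,\tilde T]$ (Billingsley (1968), Theorem 12.3). $\square$

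**Proof of Theorems 3.3 and 3.4.** By (A.14) and Taylor's formula,

$$\hat F(y|x)-F_e(e^{d^\circ})=-f_e(e)\,(1,e)\cdot(\hat d(x)-d^\circ)+a^2\beta(e)+o^*.$$

Both this difference and $\hat f(y|x)-f^*(d^\circ)$ are uniformly $O_P(\rho)$. Also $d^\circ=O(a)$ and $1-F(y|x)\ge1-F_e(T)>0$. Hence

$$\hat\lambda(y|x)-\frac{f^*(d^\circ)}{1-F_e(e^{d^\circ})}=\frac{\hat f(y|x)-f^*(d^\circ)}{1-F(y|x)}+\frac{f(y|x)\{\hat F(y|x)-F_e(e^{d^\circ})\}}{(1-F(y|x))^2}+O_P(a\rho).$$

Inserting Theorem 3.1, (A.4) and (A.5) proves Theorem 3.3. Theorem 3.4 follows from the joint limit of $(U_n,W_n)$ found above and the identity $1-H_e=(1-F_e)(1-G_e)$. $\square$

**Example for Remark 3.5.** Let $X$ be uniform on $[0,1]$, $Y=X^2+\varepsilon$ and $C=X^2+\varepsilon'$. Take a smooth $J$ with support inside $(0,1)$. Let $\varepsilon$ and $\varepsilon'$ be independent of each other and of $X$, with the normal law whose functionals (2.1) are $0$ and $1$. Take $K_1=K_2$ symmetric and $a=n^{-1/5}$.

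All conditional laws are translates of fixed smooth laws with Gaussian tails. Also $\psi_x(z,\delta)=\psi_0(z-x^2,\delta)$, where $\psi_0$ is smooth with bounded derivatives. So (A1)–(A5) hold.

Here $\gamma_1=h_{e1}/(1-H_e)$, and so $\beta_B=-2\kappa_1f_e$. By Theorem 3.1(i), omitting $\beta_B$ leaves the remainder $-2\kappa_1a^2f_e'(e)+o_P(a^2)$ at every interior $x$. Since $a^2=(na)^{-1/2}$, this is not of the required order when $f_e'(e)\ne0$.

At $x=1$, formulas (4.4) and (A.10) give

$$\hat f(y|1)-f(y|1)=2a\,\mathbb E|V|\,f_e'(e)+o_P(a).$$

By (A.4) and (A.5), $P_n[\omega_1g_{1,y}]$ has the same expansion. But $a^{-1}K_1((1-u)/a)=\frac12\omega_1(u)$, so the explicit terms on the right of (3.1) add up to only $a\,\mathbb E|V|f_e'(e)+o_P(a)$. Thus both (3.1) and the conclusion of Theorem 3.2 fail at this endpoint.

## Appendix

The first proposition is deterministic, and the second treats $\hat m$ and $\hat\sigma$. The third contains the halving argument, and the fourth applies it to $\hat F_e$.

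For functions on a half-line $(-\infty,\tau]$, let $\|\cdot\|$ be the supremum norm and $\|\cdot\|_{\rm var}$ the supremum norm plus the total variation. Call a pair $p=(N,S)$ *regular* if

- $N$ is nondecreasing and right-continuous, with $N(-\infty)=0$;
- $S$ is positive, nonincreasing and left-continuous;
- $N$, $S$ and $1/S$ are at most $M$.

For regular $p$ and any pair $p_1=(N_1,S_1)$, put

$$\Lambda_p(t)=\int_{-\infty}^t\frac{dN}S,\qquad D_pp_1(t)=\int_{-\infty}^t\frac{dN_1}S-\int_{-\infty}^t\frac{S_1}{S^2}\,dN.$$

**Proposition A.1** *Let $p=(N,S)$ and $\tilde p=(\tilde N,\tilde S)$ be regular, and let $\epsilon=\|\tilde p-p\|$. Then*

$$\|\Lambda_{\tilde p}-\Lambda_p\|\lesssim\epsilon,\qquad \|D_pp_1\|\lesssim\|p_1\|,\qquad \|(D_{\tilde p}-D_p)p_1\|\lesssim\|\tilde p-p\|_{\rm var}\|p_1\|. \tag{A.1}$$

*For every function $S_0$ of bounded variation,*

$$\|\Lambda_{\tilde p}-\Lambda_p-D_p(\tilde p-p)\|\lesssim\epsilon^2+\|\tilde S-S-S_0\|+\epsilon\|S_0\|_{\rm var}. \tag{A.2}$$

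*If the jumps of $N$ are at most $\iota\le1/(2M)$, then $\prod_{s\le t}(1-d\Lambda_p(s))=\exp(-\Lambda_p(t))+O(\iota)$ uniformly in $t$.*

**Proof.** Integration by parts gives $|\int_{-\infty}^tg\,dN_1|\lesssim\|g\|_{\rm var}\|N_1\|$. This yields the last two bounds in (A.1). The function on the left of (A.2) equals

$$\int_{-\infty}^t\frac{(\tilde S-S)^2}{S^2\tilde S}\,d\tilde N-\int_{-\infty}^t\frac{\tilde S-S}{S^2}\,d(\tilde N-N).$$

Splitting $\tilde S-S$ into $S_0$ and the rest in the second integral proves (A.2). The choice $S_0=0$ then gives the first bound in (A.1). The last claim follows from $|\log(1-s)+s|\le s^2$ for $0\le s\le\frac12$. $\square$

Let $\alpha(x)=a^2$ on $R_n$ and $\alpha(x)=a$ elsewhere, so that $\int\alpha^2dF_X\lesssim a^3$. Put $q(x,u)=\mathbb E(\psi_x|X=u)f_X(u)$, and define an $\mathbb R^2$-valued measure on $R_X$ by

$$\nu(dx)=-\frac12\mu_2^{K_1}\,\partial_u^2q(x,u)|_{u=x}\,dx-\sum_{j=0}^1\kappa_j\frac{f_X(x_j)}{\sigma(x_j)}\,(m'(x_j),\sigma'(x_j))\,\delta_{x_j}(dx),$$

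where $\delta_{x_j}$ is the unit mass at $x_j$. A *block* is a set of consecutive indices in $\{1,\dots,n\}$.

**Proposition A.2** *Let (A1)–(A5) hold.*

*(a) For each block $A$ there is a function $d_A$ with $|d_A|\le\frac14$ that depends only on the observations outside $A$. For $A=\{1,\dots,n\}$ it equals $\bar d$. With probability tending to one, for all blocks,*

$$\sup_x|\hat d(x)-d_A(x)|\lesssim\rho(|A|/n)^{1/2}+\rho^2. \tag{A.3}$$

*(b) Uniformly in $x\in R_X$,*

$$\bar d(x)=-P[\omega_x\psi_x]+O(\alpha^2(x))=O(\alpha(x)), \tag{A.4}$$

$$\hat d(x)-\bar d(x)=-(P_n-P)[\omega_x\psi_x]+o^*=O_P(\rho). \tag{A.5}$$

*(c) Uniformly over $g:R_X\to\mathbb R^2$ with $|g|+|g'|\le M$,*

$$\int g\cdot\hat d\,dF_X=a^2\int g\cdot d\nu+o^*. \tag{A.6}$$

**Proof.** *The functional.* By (A2)(i), at the point $F_e^{-1}(s_1)$ the density $f_e$ is positive and $1-H_e(\cdot|x)$ is bounded away from zero uniformly in $x$. Also $s_0>0$, since $f_e$ tends to zero at the lower end of its support. By (A5) we can therefore fix $t_0<t_1$ with

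$$F_e(t_0)<s_0,\qquad F_e(t_1)>s_1,\qquad \inf_x(1-H_e(t_1|x))>0.$$

Let $\mathcal I_x=m(x)+\sigma(x)[t_0,t_1]$, and take $\tau$ to be its right endpoint. The pair $p_x=(H_1(\cdot|x),1-H(\cdot|x))$ is regular, and $F(\cdot|x)=1-\exp(-\Lambda_{p_x})$.

Put $\mathcal J(s)=\int_0^sJ$. Suppose that a (sub)distribution function $F^*=1-\exp(-\Lambda)$ is uniformly close to $F(\cdot|x)$ on $\mathcal I_x$. Then $\mathcal J(F^*)=\mathcal J(F(\cdot|x))$ outside $\mathcal I_x$. Write the functionals (2.1) of $F^*$ as $m(x)+\sigma(x)d_1$ and $\sigma(x)(1+d_2)$. Integration by parts gives

$$\Big(d_1,\ d_2+\frac{d_1^2+d_2^2}2\Big)=-\frac1{\sigma(x)}\int_{\mathcal I_x}\Big(1,\frac{v-m(x)}{\sigma(x)}\Big)\{\mathcal J(F^*(v))-\mathcal J(F(v|x))\}\,dv. \tag{A.7}$$

Thus $d=\Theta_x(\Lambda)$, where $\Theta_x$ has two bounded derivatives on a supremum norm ball around $\Lambda_{p_x}$. The radius and the bounds are uniform in $x$.

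Let $\mathcal L_x=\Theta_x'(\Lambda_{p_x})D_{p_x}$. By (A.7) and the definition of $\xi$, this linear map sends the pair $(I(z\le\cdot,\delta=1),I(z\ge\cdot))$ to $-\psi_x(z,\delta)$. It sends $p_x$ to zero. In particular, $\psi_x$ is uniformly bounded and $q(x,x)=0$. For regular $p$ near $p_x$, (A.2) with $S_0=\tilde S-S$ gives

$$\Theta_x(\Lambda_p)=\mathcal L_xp+O(\|p-p_x\|_{\rm var}^2). \tag{A.8}$$

*The local averages.* For a probability measure $Q$ let

$$p_x^Q=\big(Q[\omega_xI(Z\le\cdot,\Delta=1)],\ Q[\omega_xI(Z\ge\cdot)]\big),\qquad d_Q(x)=\Theta_x(\Lambda_{p_x^Q}).$$

Then $\mathcal L_xp_x^Q=-Q[\omega_x\psi_x]$ and $d_P=\bar d$. Taylor's formula and (A5) give $\|p_x^P-p_x\|_{\rm var}\lesssim\alpha(x)$, so (A.8) proves (A.4).

Since $K_1$ has mass on both sides of zero, $\omega_x\lesssim a^{-1}$ for all $x\in R_X$. For an interval $\mathcal I$ put $\pi(\mathcal I)=\int_{\mathcal I}\langle z\rangle^{-2}dz$. By (A5), $P[\omega_x^2I(Z\in\mathcal I)]\lesssim\pi(\mathcal I)/a$. Hence (4.2) gives, with probability tending to one,

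$$n^{-1}\big|\mathbb G_A[\omega_xI(Z\in\mathcal I,\Delta=j)]\big|\lesssim\rho\{\pi(\mathcal I)|A|/n\}^{1/2}+\rho^2 \tag{A.9}$$

for all $x$, $\mathcal I$, $j$ and all blocks $A$. Uniformity in $\mathcal I$ follows by monotonicity from a grid of endpoints with $\pi$-mesh $1/n$. We work on this event.

*Part (a).* The Beran estimator is the product-limit estimator of $p_x^{P_n}$. The $Z_i$ are almost surely distinct, so the jumps of this pair are $O(1/(na))$. Proposition A.1 therefore gives $\hat d=d_{P_n}+O(\rho^2)$.

The probability measure $Q_A=P_n-n^{-1}\mathbb G_A$ replaces each observation in $A$ by the law $P$. Put $d_A=d_{Q_A}$, or $d_A=0$ if this function is undefined or exceeds $\frac14$ somewhere. Now (A.3) follows from (A.9), (A.1) and the Lipschitz property of $\Theta_x$.

*Formula (A.5).* Apply (A.2) to $p=p_x^P$ and $\tilde p=p_x^{P_n}$, for which $\epsilon\lesssim\rho$. Cut the half-line into $O(1/a)$ intervals of $\pi$-measure at most $a$. Let $S_0$ be constant on each interval and agree with $\tilde S-S$ at one of its points. By (A.9),

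$$\|\tilde S-S-S_0\|\lesssim\rho a^{1/2}+\rho^2,\qquad \|S_0\|_{\rm var}\lesssim\rho/a.$$

So the right side of (A.2) is $O(\theta\rho)$. Replacing $D_p$ by $D_{p_x}$ costs $O(a\rho)$, by (A.1). Linearizing $\Theta_x(\Lambda_{\tilde p})-\Theta_x(\Lambda_p)$ with the derivative at $\Lambda_{p_x}$ also costs $O(a\rho)$. This proves (A.5).

*Part (c).* The functions $\int_{x_0}^v\omega_x\psi_x\,dF_X(x)$, $v\in R_X$, are uniformly bounded. By (4.2), their $(P_n-P)$-integrals are uniformly $O_P((\ell/n)^{1/2})$. Integration by parts in $v$ and (A.5) then give $\int g\cdot(\hat d-\bar d)\,dF_X=o^*$.

It remains to integrate $\bar d$. The derivative $\partial_u^2q$ is continuous, by (A3)–(A5). So on $R_n$, (A.4) gives uniformly

$$f_X(x)\bar d(x)=-\tfrac12a^2\mu_2^{K_1}\partial_u^2q(x,u)|_{u=x}+o(a^2).$$

This produces the continuous part of $\nu$. Next, (A.8) with $p=p_u$ shows that

$$-\mathbb E(\psi_x|X=u)=(u-x)\frac{(m'(x),\sigma'(x))}{\sigma(x)}+O((u-x)^2).$$

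With (A.4), this gives

$$\bar d(x)=-a\,\mathbb E(V\,|\,x-aV\in R_X)\,\frac{(m'(x),\sigma'(x))}{\sigma(x)}+O(a^2). \tag{A.10}$$

Integrating over $x=x_0+as$ and $x=x_1-as$, $0\le s\le L_1$, produces the two atoms of $\nu$. $\square$

Say that a Lipschitz function $\phi$ on $\mathbb R$ has *width* $b$ if $|\phi'(s)|\le Mb^{-1}I(|s-t|\le b)$ almost everywhere, for some centre $t$. For a fixed $j\in\{0,1\}$ write $\phi_d=I(\Delta=j)\phi(E^d)$.

**Proposition A.3** *Let (A1)–(A5) hold and let $0<b\lesssim a$. For any nonrandom family of polynomially many functions of width $b$,*

$$\max_\phi|(P_n-P)(\phi_{\hat d}-\phi_0)|=O_P\big(\ell\theta\rho\,(a^3/b)^{1/2}\big).$$

**Proof.** By scaling we may take $M=1$ in the definition of width. Fix $\phi$, with centre $t$.

*An envelope.* Suppose that $|d|\le\frac14$ and $|\tilde d-d|\le\epsilon\le\frac1{32}$. Then $|E^{\tilde d}-E^d|\le2\epsilon\langle E^d\rangle$. If $\phi$ differs at these two points, the segment between them meets $[t-b,t+b]$, which forces $\langle E^d\rangle\le4\langle t\rangle$. Put $r=8\langle t\rangle\epsilon$. As $\min(2,r/b)\le3r/(b+r)$, we obtain

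$$|\phi_{\tilde d}-\phi_d|\le\Psi_{d,\epsilon}:=\frac{3r}{b+r}\,I(|E^d-t|\le b+r). \tag{A.11}$$

By (A5), the conditional density of $E^d$ given $X$ is $O(\langle t\rangle^{-2})$ on this interval. Hence $\Psi=\Psi_{d,\epsilon}$ satisfies

$$\Psi\lesssim\min(1,\langle t\rangle\epsilon/b),\qquad \mathbb E(\Psi|X)\lesssim\epsilon/\langle t\rangle,\qquad \mathbb E(\Psi^2|X)\lesssim\epsilon^2/b. \tag{A.12}$$

These bounds are conditional on $X$, so $\epsilon$ may depend on $X$. Taking $d=0$ and $\epsilon=M\alpha(X)$, we get from (A.4) and (4.2) that

$$|(P_n-P)(\phi_{\bar d}-\phi_0)|\lesssim a^{3/2}(\ell/(nb))^{1/2}+\ell/n.$$

This is of the required order. It remains to compare $\hat d$ with $\bar d$.

*Halving.* Let $n_0=\langle t\rangle^2\ell/b$. Start from the root $\{1,\dots,n\}$, and split every block with more than $3n_0$ elements into two blocks whose sizes differ by at most one. This gives a tree of depth $O(\ell)$, whose leaves have at most $3n_0$ elements. A block $A$ with parent $A^+$ satisfies $|A|\ge|A^+|/3\ge n_0$.

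Every block of the tree has $|A|\gtrsim\ell/a=n\rho^2$. So, on the event (A.3),

$$\sup|\hat d-d_A|\le\epsilon_A,\qquad \sup|d_A-d_{A^+}|\le\epsilon_A,\qquad\text{where }\epsilon_A=M\rho(|A|/n)^{1/2}.$$

Following each index from the root to its leaf gives the identity

$$n(P_n-P)(\phi_{\hat d}-\phi_{\bar d})=\sum_{A\ne\text{root}}\mathbb G_A(\phi_{d_A}-\phi_{d_{A^+}})+\sum_{A\text{ leaf}}\mathbb G_A(\phi_{\hat d}-\phi_{d_A}). \tag{A.13}$$

We claim that each term is at most a constant times

$$c_A:=\epsilon_A(|A|\ell/b)^{1/2}=M|A|\,\rho\,(\ell/(nb))^{1/2}.$$

For a term of the first sum, condition on the observations outside $A$. They determine $d_A$, $d_{A^+}$ and the event $\{\sup|d_A-d_{A^+}|\le\epsilon_A\}$. On that event, apply (4.2) with the bounds (A.12). The variance term is $O(c_A)$. The other term is at most a constant times

$$\ell\langle t\rangle\epsilon_A/b=c_A(n_0/|A|)^{1/2}\le c_A.$$

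For a leaf, put $\Psi=\Psi_{d_A,\epsilon_A}$. On the event (A.3), inequality (A.11) gives

$$|\mathbb G_A(\phi_{\hat d}-\phi_{d_A})|\le\mathbb G_A\Psi+2|A|P\Psi.$$

The function $\Psi$ is determined by the observations outside $A$, so $\mathbb G_A\Psi\lesssim c_A$ as before. (If the leaf is the root, bound the last term of (4.2) by $\ell\sup\Psi\lesssim\ell\lesssim c_A$ instead.) Finally,

$$|A|P\Psi\lesssim|A|\epsilon_A/\langle t\rangle=c_A(|A|/n_0)^{1/2}\lesssim c_A.$$

There are polynomially many pairs $(\phi,A)$, so the claim holds for all of them with probability tending to one. The blocks of each generation are disjoint, so $\sum_A|A|\lesssim n\ell$. Thus (A.13) gives

$$|(P_n-P)(\phi_{\hat d}-\phi_{\bar d})|\lesssim\ell\rho\,(\ell/(nb))^{1/2}=\ell\rho^2(a/b)^{1/2}\le\ell\theta\rho\,(a^3/b)^{1/2}.\qquad\square$$

**Proposition A.4** *Let (A1)–(A5) hold. On $(-\infty,T_2]$, the functions $\beta$ and $\beta'$ are continuous and vanish at $-\infty$. Uniformly in $t\le T_1$ and $a/M\le h\le Ma$,*

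$$\hat F_e(t)=F_e(t)+a^2\beta(t)+o^*, \tag{A.14}$$

$$h^{-1}\int K_2\Big(\frac{t-s}h\Big)d\hat F_e(s)=f_e(t)+\tfrac12h^2\mu_2^{K_2}f_e''(t)+a^2\beta'(t)+h^{-1}U(t,h)+o^*. \tag{A.15}$$

**Proof.** *The residual distribution.* Put

$$B(t)=\int h_e(t|x)\,(1,t)\cdot\nu(dx),\qquad B_1(t)=\int h_{e1}(t|x)\,(1,t)\cdot\nu(dx).$$

These functions and their first derivatives are continuous and $O(\langle t\rangle^{-1})$. With the sample held fixed,

$$\tilde H_{e1}(t):=P(E^{\hat d}\le t,\Delta=1)=\int H_{e1}\big(t+\hat d_1(x)+t\hat d_2(x)\,\big|\,x\big)\,dF_X(x).$$

Expand the integrand and its $t$-derivative to first order in $\hat d$. By (A5), the coefficients and their $x$-derivatives are bounded uniformly in $t$, and the remainders are $O(|\hat d|^2)$. Since $\int|\hat d|^2dF_X=O_P(\rho^2+a^3)$, (A.6) yields

$$\tilde H_{e1}=H_{e1}+a^2B_1+o^*,\qquad \tilde H_{e1}'=h_{e1}+a^2B_1'+o^*. \tag{A.16}$$

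In the same way, $P(E^{\hat d}\le t)=H_e(t)+a^2B(t)+o^*$.

Enclose $I(\cdot\le t)$ between two piecewise linear functions of width $a^3$. For each of them, Proposition A.3, (4.2) and (4.1) give $(P_n-P)\phi_{\hat d}=o^*$. The two values of $P\phi_{\hat d}$ differ by $O(a^3)$, because $E^{\hat d}$ has a bounded density. Therefore, on $(-\infty,T_2]$,

$$\hat p:=(\hat H_{e1},\,1-\hat H_e(\cdot-))=p_e+a^2(B_1,-B)+o^*.$$

In particular, the jumps of $\hat H_{e1}$ are $o^*$.

*The Kaplan–Meier weights.* Apply (A.2) to $p_e$ and $\hat p$, with $S_0(t)=-a^2B(t)I(t>-1/a)$. Then $\|S_0\|_{\rm var}\lesssim a$ and $\|S_0+a^2B\|\lesssim a^3$, so

$$\Lambda_{\hat p}=\Lambda_{p_e}+a^2\Gamma+o^*,\qquad \Gamma(t):=D_{p_e}(B_1,-B)(t)=\int(\gamma_1(t|x),\gamma_2(t|x))\cdot\nu(dx).$$

By the definition of $\nu$, we have $\beta=(1-F_e)\Gamma$. So (4.3) and the last part of Proposition A.1 give (A.14), in fact for all $t\le T_2$. It follows that

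$$d\hat F_e(s)=\frac{1-\hat F_e(s-)}{1-\hat H_e(s-)}\,d\hat H_{e1}(s)=w(s)\{1+a^2\chi(s)+o^*\}\,d\hat H_{e1}(s), \tag{A.17}$$

where $\chi=B/(1-H_e)-\Gamma$. Differentiating $\beta=(1-F_e)\Gamma$ gives

$$\beta'=wB_1'+f_e\chi. \tag{A.18}$$

The functions $\Gamma$, $\chi$, $\beta$ and $\beta'$ are continuous and vanish at $-\infty$. Hence they are uniformly continuous on $(-\infty,T_2]$.

*Smoothing.* Take $j=1$ and $\phi(s)=w(s)K_2((t-s)/h)$. These functions have a common width of order $a$. Proposition A.3, applied on a grid of values of $(t,h)$, and (A.16) give

$$\begin{aligned}
h^{-1}P_n\phi_{\hat d}&=h^{-1}P\phi_{\hat d}+h^{-1}U(t,h)+o^*\\
&=f_e(t)+\tfrac12h^2\mu_2^{K_2}f_e''(t)+a^2w(t)B_1'(t)+h^{-1}U(t,h)+o^*.
\end{aligned}$$

In particular, this is uniformly $f_e(t)+o_P(1)$. Since $\phi$ is nonnegative and supported within $O(a)$ of $t$, (A.17) shows that the left side of (A.15) equals

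$$\{1+a^2\chi(t)+o^*\}\,h^{-1}P_n\phi_{\hat d}.$$

Multiplying out and using (A.18) proves (A.15). $\square$

## References

Beran, R. (1981). Nonparametric regression with randomly censored survival data. Technical report, Univ. California, Berkeley.

Billingsley, P. (1968). *Convergence of Probability Measures.* Wiley, New York.

Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. *Proc. Conference on Learning Theory.* arXiv:1910.07833.

Breslow, N. and Crowley, J. (1974). A large sample study of the life table and product limit estimates under random censorship. *Ann. Statist.*, **2**, 437-453.

Chen, Q., Syrgkanis, V. and Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825.

Diehl, S. and Stute, W. (1988). Kernel density and hazard function estimation in the presence of censoring. *J. Multivariate Anal.*, **25**, 299-310.

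Feldman, V. and Vondrák, J. (2019). High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *Proc. Conference on Learning Theory.*

Lo, S.-H. and Singh, K. (1986). The product-limit estimator and the bootstrap: some asymptotic representations. *Probab. Th. Rel. Fields*, **71**, 455-465.

Mielniczuk, J. (1986). Some asymptotic properties of kernel estimators of a density function in case of censored data. *Ann. Statist.*, **14**, 766-773.

Samb, R. (2011). Nonparametric kernel estimation of the error density. arXiv:1108.1945.

Van Keilegom, I. and Akritas, M.G. (1999). Transfer of tail information in censored regression models. *Ann. Statist.*, **27**, 1745-1784.

Van Keilegom, I. and Veraverbeke, N. (2000). Density and hazard estimation in censored regression models. Discussion Paper 0036, Institut de Statistique, Université catholique de Louvain.

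Van Keilegom, I. and Veraverbeke, N. (2002). Density and hazard estimation in censored regression models. *Bernoulli*, **8**, 607-625.
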